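# Semi-supervised K-means Seeding without the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $G$ of the $k$ clusters of a dataset, chosen at random, come with $g$ labeled exemplars each. Yoder and Priebe showed that their semi-supervised version of `k-means++` has expected cost at most $8(2+\ln(k-G))$ times optimal. We change the distribution from which the remaining centers are drawn and obtain the factor
$$\frac Gk\Big(1+\frac1g\Big)+6\,\frac{k-G}{k}.$$
This factor never exceeds 6, and it tends to 1 as $G/k\to1$ and $g\to\infty$, however many clusters remain unlabeled. Up to an additive $\varepsilon$, it is attained in $O(nkd)+d\cdot\mathrm{poly}(k/\varepsilon)$ operations. We also show that the original algorithm loses a logarithmic factor at every level of supervision. The linear dependence on $(k-G)/k$ is optimal among seedings that add data points to the labeled centroids.

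## 1 Introduction

Given a set $\mathcal X$ of $n$ points in $\mathbb R^d$, the k-means problem asks for a set $C$ of $k$ centers minimizing
$$\phi(\mathcal X;C)=\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^2 .$$
We write $\phi_{OPT}$ for the minimum. The usual heuristic is Lloyd's algorithm [16]. Its iterations never raise the cost, so a guarantee for the initial centers carries over to the final ones.

The problem is NP-hard to approximate within some constant greater than 1 [4]. The best published polynomial-time factor that we know of is $3+\ln2+\varepsilon\approx3.69$, due to Anand et al. [2]. The much faster `k-means++` seeding of Arthur and Vassilvitskii [3] has expected cost at most $8(\ln k+2)\phi_{OPT}$. Makarychev, Reddy and Shan [17] replaced the 8 by 5, and Kaplan and Naori [13] lowered it further. Reddy [19] determined the exact ratio, which is $2H_{k-1}+2$ for $k\ge19$, where $H_j$ is the $j$th harmonic number. Additional local search steps give a large constant factor [6, 14].

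In the semi-supervised problem, some labels are known. Basu, Banerjee and Mooney [5] used the centroids of the labeled points as initial centers. Yoder and Priebe [20] completed these centroids to $k$ centers by $D^2$ sampling. For this algorithm, `ss-k-means++`, they proved [20, Theorem 4.7] that
$$\mathbb E[\phi]\le 8\big(2+\ln(k-G)\big)\,\phi_{OPT}\tag{1}$$
when $G$ classes have exemplars. Factors near 1 are known under stronger supervision, namely an oracle that can be queried about any point [1, 9] or a predicted label for every point [7]. Those results do not cover classes about which nothing is revealed.

In the model of [20], we give a seeding algorithm whose factor is
$$\alpha=\frac Gk\Big(1+\frac1g\Big)+6\,\frac{k-G}{k}\tag{2}$$
(Theorems 4.8 and 4.9). It compares with earlier work as follows.

- It is below the factor in (1) for all $G<k$.
- For $k\ge8$ and $G<k$, it is below the true worst-case ratio of `ss-k-means++` (Proposition 5.1). No sharper analysis of that algorithm can match it.
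- It is below $3+\ln2$ whenever $G\ge0.58k$, even with one exemplar per class. With little supervision, the algorithm of [2] still has the better factor.

For example, take $k=1000$, $G=950$ and $g=20$. The factor in (1) is about 47, the worst-case ratio of `ss-k-means++` exceeds 6, and $\alpha<1.3$.

Section 2 fixes notation, Section 3 describes the algorithm, and Section 4 proves the bounds. Section 5 gives datasets that show how far the bounds are tight.

## 2 Preliminaries

Data points may coincide, and each carries a weight $w_x>0$. The original data have unit weights, and other weights arise only from subsampling. Write $w(A)$ for the total weight of $A\subseteq\mathcal X$, $c(A)$ for its weighted centroid, and $t_+=\max(t,0)$.

**Definition 2.1 (Potential function).** For a nonempty finite $C\subset\mathbb R^d$, let
$$D_C(x)=\min_{c\in C}\|x-c\|,\qquad \phi(A;C)=\sum_{x\in A}w_xD_C(x)^2 .$$
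Let $\phi^*(A)=\phi(A;\{c(A)\})$ and $\phi^*(\emptyset)=0$.

We will use the centroid identity: for every $z\in\mathbb R^d$,
$$\sum_{x\in A}w_x\|x-z\|^2=\phi^*(A)+w(A)\,\|z-c(A)\|^2 .\tag{3}$$

**Definition 2.2 (Classes).** The classes $\mathcal X_1,\dots,\mathcal X_k$ are the clusters of an optimal solution, so $\phi_{OPT}=\sum_i\phi^*(\mathcal X_i)$.

**Definition 2.3 (Gain matrix).** For $x,z\in\mathcal X$, let
$$M_C(x,z)=w_x\big(D_C(x)^2-\|x-z\|^2\big)_+ .$$
This is the decrease in the cost of $x$ when $z$ becomes a center. Let $\rho(C)$ be the spectral radius of $M_C$.

We need three standard facts about a nonnegative square matrix $M$ with spectral radius $\rho$ [10, Chapter 8].

- **(F1)** $M$ has nonnegative left and right eigenvectors with eigenvalue $\rho$.
- **(F2)** $\rho$ is nondecreasing in each entry, and it lies between the largest diagonal entry and the largest column sum.
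- **(F3)** If $v\ge0$, $v\ne0$ and $M^Tv\ge\beta v$, then $\rho\ge\beta$.

By (F2), adding centers cannot increase $\rho(C)$, and $\phi(\mathcal X;C)/n\le\rho(C)\le\phi(\mathcal X;C)$.

## 3 Semi-supervised Seeding Algorithm

The supervision is that of [20]. Fix $1\le G\le k$ and $g\ge1$, and put $u=k-G$.

1. A set $J$ of $G$ classes is chosen uniformly at random.
2. For each $i\in J$, a uniformly random subset of $\mathcal X_i$ of a prescribed size $g_i\ge\min(g,|\mathcal X_i|)$ receives the label $i$.

Let $C_0$ consist of the centroids of the $G$ labeled subsets. Starting from $C_0$, `ss-k-means++` draws each new center from the unlabeled points with probability proportional to its current cost. Our algorithm draws a point with probability proportional to the *expected decrease in its cost caused by that same draw*. This condition is an eigenvector equation.

> **Algorithm 1: Initialization of centers**
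>
> **Input:** weighted data $\mathcal X$, centers $C_0$, an integer $u$, a tolerance $\eta\in[0,1]$.
>
> 1. Set $C=C_0$.
> 2. Repeat $u$ times, stopping early if $\phi(\mathcal X;C)=0$:
>    - Put $p_x=w_xD_C(x)^2$. Find a *price* $\lambda\ge\rho(C)$, no larger than any earlier price, a probability vector $\pi$, and $\omega\in[0,\eta]$ such that
>    $$\lambda\pi=M_C\,\pi+\omega p.\tag{4}$$
>    - Draw $z$ from $\pi$ and add it to $C$.
> 3. Return $C$.

For $\eta=0$, take $\lambda=\rho(C)$ and let $\pi$ be a right eigenvector from (F1). For $\eta>0$, solving linear systems is enough.

**Lemma 3.1.** *For $\eta>0$, each round can be carried out in $O(n^2d+n^3\log(2n/\eta))$ arithmetic operations.*

*Proof.* Write $M=M_C$, $\rho=\rho(C)$ and $\phi=\phi(\mathcal X;C)$. Let $\xi$ be a left eigenvector from (F1).

A number $\mu$ exceeds $\rho$ exactly when $(\mu I-M)y=\mathbf 1$ has a unique solution and that solution is positive. One direction follows from the Neumann series, and the other follows on multiplying by $\xi^T$. Bisection on $[\phi/n,2\phi]$ therefore finds $\mu\in(\rho,(1+\eta)\rho]$ with $O(\log(2n/\eta))$ linear solves. Let $\lambda$ be the smaller of $\mu$ and the previous price, if there is one. That price exceeded the previous spectral radius, so $\rho<\lambda\le(1+\eta)\rho$.

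Put $y=(\lambda I-M)^{-1}p\ge0$, $\omega=1/\sum_xy_x$ and $\pi=\omega y$. Then (4) holds. Since $M(x,z)\le p_x$, we have $\lambda\pi\le(1+\omega)p$ and $\xi^Tp\ge\rho\max_z\xi_z>0$. Multiplying (4) by $\xi^T$ gives
$$\omega\,\xi^Tp=(\lambda-\rho)\,\xi^T\pi\le(1-\rho/\lambda)(1+\omega)\,\xi^Tp .$$
Hence $\omega\le\lambda/\rho-1\le\eta$. ∎

To make the running time linear in $n$, we apply Algorithm 1 to an importance sample of the kind used for coresets [8].

> **Algorithm 2: Initialization from a subsample**
>
> **Input:** data $\mathcal X$ with unit weights, centers $C_0$, integers $k$ and $u$, and $\varepsilon\in(0,1]$.
>
> 1. Run unsupervised `k-means++` seeding to obtain $k$ centers $K$. Put $\phi_K=\phi(\mathcal X;K)$, and return $K$ if $\phi_K=0$. Partition $\mathcal X$ by nearest center in $K$, and let $n_x$ be the size of the part containing $x$.
> 2. Put $\delta=\varepsilon/(64(\ln k+2))$. Let $m$ be the least positive integer with $m\ge12k\delta^{-2}\big(u\ln(m+1)+\ln(1/\delta)\big)$.
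> 3. Draw $x_1,\dots,x_m$ independently from the distribution
> $$q_x=\frac{D_K(x)^2}{2\phi_K}+\frac1{2kn_x},$$
> and give $x_j$ the weight $1/(mq_{x_j})$.
> 4. Run Algorithm 1 on this sample, starting from $C_0$, with $\eta=\varepsilon/(24k)$. Call the result $C$.
> 5. Return whichever of $C$ and $K$ has the smaller cost on $\mathcal X$.

## 4 Theoretical Results

The logarithm in (1) comes from draws that land in classes which already have a center. Under (4), such draws pay for themselves. A wasted draw will be charged $\lambda$. When $\omega=0$, any set that is drawn with probability $\pi(A)$ sees its expected cost fall by exactly $\lambda\pi(A)$.

The proof has four steps.

1. Bound the cost of the labeled classes.
2. Introduce linear upper estimates, called certificates, for the eventual cost of an unlabeled class.
3. Show that every class has a certificate within a budget of six times its optimal cost.
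4. Induct on the number of remaining draws, and average over the supervision.

The induction follows the pattern of [3, 20]. Putting a price on centers and paying it out of cost decreases is an idea from facility location [11, 12]. We also write off part of a class, and give up a class after a wasted draw. Related devices appear in [13] and [19].

The first step is known.

**Lemma 4.1** ([20, Lemma 4.1]). *Let $A$ have unit weights and $|A|\ge2$. If $\bar a$ is the centroid of a uniformly random $s$-element subset of $A$, then*
$$\mathbb E\,\phi(A;\{\bar a\})=\Big(1+\frac{|A|-s}{s(|A|-1)}\Big)\phi^*(A).$$

Thus a labeled class $\mathcal X_i$ has expected cost at most $(1+1/g)\phi^*(\mathcal X_i)$ under $C_0$.

For the second step, fix $\lambda>0$. A **certificate** for $S\subseteq\mathcal X$ at price $\lambda$ consists of a number $B\ge0$ and a vector $v\ge0$, zero outside $S$, such that
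$$\sum_{x\in S}w_xv_x\|x-z\|^2+\lambda v_z\le\lambda+B\qquad\text{whenever }v_z>0.\tag{5}$$
Its **value** at a set of centers $C$ is
$$\ell(C)=B+\sum_{x\in S}w_x(1-v_x)D_C(x)^2 .$$
The coefficients $1-v_x$ may be negative.

**Lemma 4.2.** *Let $(v,B)$ be a certificate for $S$ at price $\lambda$, and suppose that $\rho(C)\le\lambda$. Then:*

*(a) $\phi(S;C)\le\ell(C)+\lambda$.*

*(b) If $C$ contains a data point $z$ with $v_z>0$, then $\phi(S;C)\le\ell(C)+\lambda(1-v_z)$.*

*Proof.* We have $\phi(S;C)-\ell(C)=\sum_xw_xv_xD_C(x)^2-B$. Part (b) follows from (5) and $D_C(x)\le\|x-z\|$. Part (a) is immediate if $v=0$. Otherwise it follows from (5) and Lemma 4.3 below. ∎

**Lemma 4.3.** *For every $C$ and every nonzero $v\ge0$, there is a point $z$ with $v_z>0$ and*
$$\sum_xw_xv_xD_C(x)^2\le\sum_xw_xv_x\|x-z\|^2+\rho(C)\,v_z .$$

*Proof.* Suppose that $(M_C^Tv)_z>\rho(C)v_z$ throughout the support of $v$. Then $M_C^Tv\ge\beta v$ for some $\beta>\rho(C)$, contradicting (F3). So some $z$ in the support satisfies
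$$\rho(C)v_z\ge(M_C^Tv)_z\ge\sum_xw_xv_x\big(D_C(x)^2-\|x-z\|^2\big).\qquad∎$$

For the third step, associate with a nonempty set $S$ the quantities
$$\sigma=\phi^*(S),\qquad h_x=w(S)\,\|x-c(S)\|^2\quad(x\in S).$$
By (3), serving $S$ from one of its points $z$ costs $\sigma+h_z$. For $5\sigma<\lambda\le\infty$, let
$$\Delta_\lambda(S;C)=30\sigma^2+\sum_{x\in S}w_x\big(\min(h_x,\lambda)-5\sigma\big)D_C(x)^2 .$$
For finite $\lambda$, define the **budget** of $S$ by
$$\Psi_\lambda(S;C)=\begin{cases}6\sigma+\dfrac{\min\{0,\Delta_\lambda(S;C)\}}{\lambda-5\sigma}&\text{if }\lambda>5\sigma,\\[2mm] 6\sigma&\text{otherwise.}\end{cases}$$
The empty set has budget 0. In every case $\Psi_\lambda(S;C)\le6\phi^*(S)$.

Prices fall during the run, and we first check that this cannot raise a budget.

**Lemma 4.4.**

*(a) If $5\sigma<\lambda\le\infty$ and $\Delta_\lambda(S;C)<0$, then $\rho(C)>5\sigma$.*

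*(b) If $\rho(C)\le\lambda'\le\lambda<\infty$, then $\Psi_{\lambda'}(S;C)\le\Psi_\lambda(S;C)$.*

*Proof.* (a) Put $a_x=(5\sigma-h_x)_+$ on $S$ and $a_x=0$ elsewhere. Since $\lambda>5\sigma$, we have $a_x\ge5\sigma-\min(h_x,\lambda)$ on $S$. Hence $\sum_xw_xa_xD_C(x)^2>30\sigma^2$, and in particular $a\ne0$.

Lemma 4.3 gives a point $z$ with $a_z=5\sigma-h_z>0$. Using $a_x\le5\sigma$ and (3), its conclusion becomes
$$30\sigma^2<5\sigma(\sigma+h_z)+\rho(C)a_z=30\sigma^2+\big(\rho(C)-5\sigma\big)a_z .$$
So $\rho(C)>5\sigma$.

(b) There is nothing to prove if $\Psi_\lambda(S;C)=6\phi^*(S)$. Otherwise $\lambda>5\sigma$ and $\Delta_\lambda<0$, so (a) gives $\lambda'>5\sigma$. Now $\Delta_{\lambda'}\le\Delta_\lambda<0$ and $0<\lambda'-5\sigma\le\lambda-5\sigma$, and the claim follows. ∎

The next lemma is the geometric source of the constant 6.

**Lemma 4.5.** *Suppose that $D_C(x)^2\ge6\|x-c(S)\|^2$ for all $x\in S$, and that $\max_{x\in S}h_x>5\sigma$. Then $\Delta_\infty(S;C)<0$.*

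*Proof.* Let $\langle\cdot\rangle$ denote the weighted average over $x\in S$, and put $D=D_C(x)$. Some $h_x$ is positive, so $\sigma>0$. Translate and rescale so that $c(S)=0$ and $\langle r^2\rangle=1$, where $r=\|x\|$. Then $R^2:=\max_Sr^2>5$, and
$$\Delta_\infty=\sigma^2\Big(30-\big\langle(5-r^2)D^2\big\rangle\Big).$$

Let $z\in S$ maximize $D_C$, and put $L=D_C(z)$. By hypothesis, $L^2\ge6R^2$. The Cauchy–Schwarz inequality gives
$$1=\langle x^T(x-z)\rangle\le\big\langle r^2\|x-z\|^2\big\rangle^{1/2}.$$
Also $\langle\|x-z\|^2\rangle=1+\|z\|^2\le1+R^2$.

Define a second probability average by $\langle f\rangle'=\langle(R^2-r^2)f\rangle/(R^2-1)$. The last two inequalities and $R^2>5$ give
$$\big\langle\|x-z\|^2\big\rangle'\le\frac{R^2(1+R^2)-1}{R^2-1}=R^2+2+\frac1{R^2-1}<\frac{3R^2}2\le\frac{L^2}4 .$$
Since $L\le D+\|x-z\|$ for every $x$, Minkowski's inequality yields $\langle D^2\rangle'>L^2/4$.

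Finally, write $5-r^2=\frac5{R^2}(R^2-r^2)-\big(1-\frac5{R^2}\big)r^2$ and use $\langle r^2D^2\rangle\le L^2$. We obtain
$$\big\langle(5-r^2)D^2\big\rangle>\frac{5(R^2-1)}{R^2}\cdot\frac{L^2}4-\Big(1-\frac5{R^2}\Big)L^2=\frac{L^2(R^2+15)}{4R^2}\ge\frac32(R^2+15)>30.\qquad∎$$

**Lemma 4.6.** *Let $\lambda>0$ and $\lambda\ge\rho(C)$. For every $S\subseteq\mathcal X$, there are a subset $S'\subseteq S$ and a certificate for $S'$ at price $\lambda$ whose value $\ell$ satisfies:*

*(i) $\phi(S\setminus S';C)+\ell(C)\le\Psi_\lambda(S;C)$;*

*(ii) $\Psi_\lambda(S';C')\le\ell(C')$ for every set of centers $C'$.*

*Proof.* We first describe two certificates for a set $A$ with parameters $\sigma$ and $h_x$.

*The flat certificate.* Suppose that $A$ is empty or that $\max_Ah_x\le5\sigma$. Take $v=1$ on $A$ and $B=6\phi^*(A)$. Condition (5) reads $\sigma+h_z\le6\sigma$, which holds. The value is identically $6\phi^*(A)$.

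*The tilted certificate.* Suppose that $A$ is nonempty and $\lambda>5\sigma$. Take
$$v_x=\frac{(\lambda-h_x)_+}{\lambda-5\sigma},\qquad B=\frac{6\sigma\lambda}{\lambda-5\sigma}.$$
Every $v_x$ is at most $\lambda/(\lambda-5\sigma)$. So if $v_z>0$, the left side of (5) is at most
$$\frac{\lambda(\sigma+h_z)+\lambda(\lambda-h_z)}{\lambda-5\sigma}=\frac{\lambda(\lambda+\sigma)}{\lambda-5\sigma}=\lambda+B .$$
Since $1-v_x=(\min(h_x,\lambda)-5\sigma)/(\lambda-5\sigma)$, the value at $C'$ is
$$6\sigma+\frac{\Delta_\lambda(A;C')}{\lambda-5\sigma}.$$

Both certificates satisfy (ii) with $S'=A$. It remains to choose $S'$ so that (i) holds.

If $\Psi_\lambda(S;C)<6\phi^*(S)$, take $S'=S$ with the tilted certificate. Then (i) is an equality.

Otherwise $\Psi_\lambda(S;C)=6\phi^*(S)$. Choose $S'\subseteq S$ to minimize $\phi(S\setminus S';C)+6\phi^*(S')$. The minimum is at most $6\phi^*(S)$, so it suffices to find one of our certificates for $S'$ with $\ell(C)\le6\phi^*(S')$.

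If the flat certificate applies to $S'$, we are done. If not, minimality gives, for each $x\in S'$,
$$w_xD_C(x)^2\ge6\big(\phi^*(S')-\phi^*(S'\setminus\{x\})\big)\ge6w_x\|x-c(S')\|^2 .$$
Lemma 4.5 then shows that $\Delta_\infty(S';C)<0$, and Lemma 4.4(a) gives $\lambda\ge\rho(C)>5\phi^*(S')$. The tilted certificate therefore applies. Its value at $C$ is below $6\phi^*(S')$, because $\Delta_\lambda\le\Delta_\infty<0$. ∎

We can now carry out the induction. Its essential feature is the coefficient 1 on the points outside the sets $S_i$. The corresponding coefficient in [20, Lemma 4.6] is $1+H_u$.

**Lemma 4.7.** *Let the weighted data and the nonempty set $C_0$ be arbitrary. For any disjoint, possibly empty, sets $S_1,\dots,S_u\subseteq\mathcal X$, the output $C_{\rm out}$ of Algorithm 1 satisfies*
$$\mathbb E\,\phi(\mathcal X;C_{\rm out})\le(1+\eta)^u\Big[\phi\Big(\mathcal X\setminus\bigcup_iS_i;\,C_0\Big)+6\sum_i\phi^*(S_i)\Big].$$

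*Proof.* We prove the following claim by induction on $t$. Suppose that the current centers are $C$ and that $t$ rounds remain. Let $\lambda<\infty$ be at least $\rho(C)$ and at least the price of the next round, if there is one. Then, for all disjoint $S_1,\dots,S_t$,
$$\mathbb E\,\phi(\mathcal X;C_{\rm out})\le(1+\eta)^t\Big[\phi\Big(\mathcal X\setminus\bigcup_iS_i;\,C\Big)+\sum_i\Psi_\lambda(S_i;C)\Big].\tag{6}$$
The lemma follows from the claim, since $\Psi_\lambda\le6\phi^*$.

For $t=0$, (6) is an equality. If $\phi(\mathcal X;C)=0$, its left side is zero and each budget equals $6\phi^*(S_i)\ge0$. In the remaining case, Lemma 4.4(b) lets us assume that $\lambda$ is the price of the next round.

Apply Lemma 4.6 to each $S_i$. This gives sets $S_i'$ and certificates $(v^{(i)},B_i)$ with values $\ell_i$. Put $v=\sum_iv^{(i)}$, $B=\sum_iB_i$, and
$$V(C')=\phi\Big(\mathcal X\setminus\bigcup_iS'_i;\,C'\Big)+\sum_i\ell_i(C')=B+\sum_{x\in\mathcal X}(1-v_x)\,w_xD_{C'}(x)^2 .$$
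By (i), $V(C)$ is at most the bracket in (6).

Let $z$ be the next draw, and put $C_z=C\cup\{z\}$. Then $\rho(C_z)\le\lambda$. There is an index $j$ such that
$$\phi(S'_j;C_z)\le\ell_j(C_z)+\lambda(1-v_z).\tag{7}$$
Indeed, if $v_z>0$, take the $j$ with $z\in S_j'$ and use Lemma 4.2(b). If $v_z=0$, take any $j$ and use Lemma 4.2(a).

Apply the induction hypothesis at $C_z$ to the $t-1$ sets $S'_i$ with $i\ne j$. The same $\lambda$ is allowed, because prices do not increase. By (ii) and (7),
$$\mathbb E\big[\phi(\mathcal X;C_{\rm out})\mid z\big]\le(1+\eta)^{t-1}\big[V(C_z)+\lambda(1-v_z)\big].\tag{8}$$

It remains to average over $z$. By (4), each point $x$ satisfies
$$\mathbb E\big[w_xD_{C_z}(x)^2\big]=p_x-(M_C\pi)_x=(1+\omega)p_x-\lambda\pi_x .$$
Multiply by $1-v_x$ and sum over $x$. The terms containing $\lambda$ cancel against $\mathbb E[\lambda(1-v_z)]$, which leaves
$$\mathbb E\big[V(C_z)+\lambda(1-v_z)\big]=B+(1+\omega)\big(V(C)-B\big)\le(1+\omega)V(C).$$
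The left side is nonnegative by (8), so $V(C)\ge0$. We may therefore replace $\omega$ by $\eta$, and (6) follows. ∎

**Theorem 4.8.** *Under the supervision of Section 3, the output of Algorithm 1 satisfies, for every set $J$ of $G$ labeled classes,*
$$\mathbb E\big[\phi(\mathcal X;C_{\rm out})\mid J\big]\le(1+\eta)^{k-G}\Big[\Big(1+\frac1g\Big)\sum_{i\in J}\phi^*(\mathcal X_i)+6\sum_{i\notin J}\phi^*(\mathcal X_i)\Big].$$
*In particular, for $\eta=0$,*
$$\mathbb E\,\phi(\mathcal X;C_{\rm out})\le\Big[\frac Gk\Big(1+\frac1g\Big)+6\,\frac{k-G}k\Big]\phi_{OPT}.$$

*Proof.* Condition on the labels, and apply Lemma 4.7 with the unlabeled classes as the sets $S_i$. Averaging over the exemplars with Lemma 4.1 gives the first inequality. Each class belongs to $J$ with probability $G/k$, which gives the second. ∎

**Theorem 4.9.** *Under the same supervision, Algorithm 2 returns at most $k$ centers with expected cost at most $(\alpha+\varepsilon)\phi_{OPT}$, where $\alpha$ is given by (2). It uses $O(nkd)+d\cdot\mathrm{poly}(k/\varepsilon)$ arithmetic operations.*

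*Proof.* Computing $C_0$, $K$, $q$ and the two final costs takes $O(nkd)$ operations. Drawing the sample takes $O(n+m)$ with an alias table. Since $m=O(k^2\delta^{-2}\log(k/\delta))$, Lemma 3.1 gives the stated total.

Condition on the labels and on $K$, and assume that $\phi_K>0$. Let $\hat\phi$ denote the cost on the weighted sample.

*The cost on the sample.* Apply Lemma 4.7 to the sample, with each $S_i$ equal to the sampled part of an unlabeled class. Bound $\phi^*(S_i)$ by the cost of $S_i$ about the centroid of the whole class. For fixed centers, the cost of the sampled part of a class is an unbiased estimate of the cost of that class. Hence
$$\mathbb E\,\hat\phi(C)\le(1+\eta)^u\Big[\sum_{i\in J}\phi(\mathcal X_i;C_0)+6\sum_{i\notin J}\phi^*(\mathcal X_i)\Big].\tag{9}$$

*From the sample to the data.* Let $C'$ be any set of centers, and put $\mu=\phi(\mathcal X;C')$. If $x$ and $y$ lie in the same part of the partition in step 1, then $D_{C'}(x)\le D_K(x)+D_K(y)+D_{C'}(y)$. Squaring and averaging over $y$ gives
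$$D_{C'}(x)^2\le3D_K(x)^2+\frac{3(\phi_K+\mu)}{n_x}\le6k(\phi_K+\mu)\,q_x .\tag{10}$$

We now use a sample compression argument [15]. For $I\subseteq\{1,\dots,m\}$ with $|I|\le u$, let $C_I=C_0\cup\{x_j:j\in I\}$ and $\mu_I=\phi(\mathcal X;C_I)$. Condition on the points indexed by $I$. The variables $Z_j=D_{C_I}(x_j)^2/q_{x_j}$ with $j\notin I$ are then independent and nonnegative, with mean $\mu_I$. By (10), $\mathbb EZ_j^2\le6k(\phi_K+\mu_I)^2$.

A sum of independent nonnegative variables falls at least $s$ below its mean with probability at most $\exp(-s^2/(2\sum_j\mathbb EZ_j^2))$ [18]. Take $s=m\delta(\phi_K+\mu_I)$, and note that $u/m\le\delta$. Except with probability $\exp(-m\delta^2/(12k))$,
$$\hat\phi(C_I)\ge(1-2\delta)\mu_I-\delta\phi_K\ge\min(\mu_I,\phi_K)-3\delta\phi_K .$$
There are at most $(m+1)^u$ sets $I$. By the choice of $m$, the inequality holds for all of them with probability at least $1-\delta$.

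The set $C$ is one of the $C_I$, and the returned cost never exceeds $\phi_K$. The expected returned cost is therefore at most $\mathbb E\hat\phi(C)+4\delta\phi_K$.

*Averaging.* Now average over the labels and over $K$. By Lemma 4.1, the right side of (9) has mean at most $(1+\eta)^u\alpha\,\phi_{OPT}$. This is at most $(\alpha+\varepsilon/2)\phi_{OPT}$, because $(1+\eta)^u\le1+\varepsilon/12$ and $\alpha\le6$. By [3], $\mathbb E\phi_K\le8(\ln k+2)\phi_{OPT}$, so $4\delta\,\mathbb E\phi_K\le(\varepsilon/2)\phi_{OPT}$. ∎

Neither proof needs the classes to be optimal. For an arbitrary partition into $k$ classes, both theorems hold with $\sum_i\phi^*(\mathcal X_i)$ in place of $\phi_{OPT}$. This covers the situation, observed on real data in [20], in which the true labels do not minimize the cost.

## 5 Worst-Case Examples

### 5.1 Performance Measure

Fix $1\le G<k$ and $g\ge1$, and label exactly $g$ points of each class in $J$. The *worst-case ratio* of a seeding is the supremum of $\mathbb E[\phi]/\phi_{OPT}$ over all datasets. The expectation includes the supervision.

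### 5.2 Data

The **Simplex** dataset adapts the lower-bound examples of [3, 19]. Take a regular simplex with $k$ vertices and edge length $T$. Class 1 has $N$ points, split equally between two opposite positions at distance 1 from the first vertex. Every other class consists of $g$ copies of its own vertex. For large $T$, an optimal solution needs a center near each vertex. The classes are therefore optimal, and $\phi_{OPT}=N$.

The **Line** dataset adapts an example of [17]. Class 1 has $4N$ points at $1$ and $N$ points at $2$. The other classes, which we call heavy, consist of $W$ copies of $0,-1,\dots,-(k-2)$, respectively. For large $W$, each heavy class needs its own center. The remaining center is best used to serve all of class 1, so $\phi_{OPT}=4N/5$.

In both datasets we let $T$ or $W$ tend to infinity first, and $N$ afterwards.

### 5.3 Results

**Proposition 5.1.** *The worst-case ratio of `ss-k-means++` is at least*
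$$\frac Gk\Big(1+\frac1g\Big)(1+H_u)+\frac{2u}k(1+H_{u-1})\ \ge\ 1+H_{k-G}.$$
*For $k\ge8$, it is strictly greater than $\alpha$.*

*Proof.* Use the Simplex dataset. Suppose that class 1 has a center, that its cost is $a$, and that its unlabeled points contribute $a'$ of this cost. Suppose also that $j$ draws remain and $j$ classes have no center.

With probability $1-o(1)$, no further draw falls in class 1, and the final cost is $a$. For each $1\le i\le j$, the first further draw in class 1 occurs while $i$ classes lack a center with probability $(1+o(1))a'/(igT^2)$. In that event some class ends without a center and costs $(1+o(1))gT^2$. The expected final cost is thus at least $a+a'H_j-o(1)$.

With probability $G/k$, class 1 is labeled. Then $j=u$ and $a'\ge a-4g$, and Lemma 4.1 gives $\mathbb Ea/N\to1+1/g$. Otherwise the first draw lands in class 1 with probability tending to 1, after which $a=a'=2N$ and $j=u-1$. Dividing by $N$ gives the displayed bound.

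The first expression in the display exceeds $\alpha$ by
$$\frac1k\Big[G\Big(1+\frac1g\Big)H_u+2uH_{u-1}-4u\Big].$$
For $u\ge5$ this is positive, since $H_4>2$. If $u\le4$ and $k\ge8$, then $G(1+1/g)>4$. It is then enough to check that $4H_u+2uH_{u-1}\ge4u$, which holds for $u=1,2,3,4$. ∎

**Proposition 5.2.**

*(a) Every seeding that keeps $C_0$ and adds $u$ data points has worst-case ratio at least $\frac Gk(1+\frac1g)+2\,\frac{k-G}k$.*

*(b) Algorithm 1 with $\eta=0$ has worst-case ratio at least $\frac Gk(1+\frac1g)+5\,\frac{k-G}k$.*

*Proof.* (a) On the Simplex dataset, a seeding that leaves a class without a center has cost of order $T^2$. Otherwise each class has exactly one center. Class 1 then costs $2N$ if it is unlabeled. If it is labeled, its expected cost is given by Lemma 4.1.

(b) Use the Line dataset. While some heavy class has no center, $M_C$ contains a $W\times W$ principal block with all entries at least 1. So $\lambda=\rho(C)\ge W$. By (4), class 1 is drawn with probability at most $\phi(\mathcal X_1;C)/W$, which tends to 0. Points of cost zero are never drawn. With probability tending to 1, the unlabeled heavy classes therefore receive their centers first.

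If class 1 is labeled, it is served by its labeled centroid, which lies in $[1,2]$, and Lemma 4.1 applies. If it is unlabeled, one draw remains. Let $\pi_1$ and $\pi_2$ be the probabilities of the locations 1 and 2. Summing (4) over each location gives
$$\lambda\pi_1=4N\pi_1,\qquad\lambda\pi_2=3N\pi_1+4N\pi_2 .$$
These equations force $\pi_1=0$. The last center is at 2, and the cost is $4N=5\phi_{OPT}$. ∎

## 6 Conclusions

Changing the sampling distribution removes the logarithm from the guarantee for semi-supervised seeding. It also confines the loss from sampling to the unlabeled classes, so the expected approximation factor is at most $1+1/g+5(k-G)/k$. The bound holds for every dataset in every dimension.

Several questions remain. For Algorithm 1, the best coefficient of $(k-G)/k$ in (2) lies between 5 and 6, and we have not determined it. Proposition 5.2(a) concerns seedings that add data points, so it is not a lower bound for all polynomial-time algorithms. Finally, the polynomial in $k/\varepsilon$ in Theorem 4.9 has high degree, and we have run no experiments. A practical implementation would need a cheaper way to solve (4).
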